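# A telescoping proof of the free-energy Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that pays both for its actions and for the information needed to select them is led to minimize a *free-energy*. Rubin, Shamir and Tishby showed that, in a stochastic shortest path problem, the optimal free-energy is the only solution of a Bellman equation. Their proof passes through four propositions and presupposes an optimal proper policy. We derive the theorem from one telescoping identity, which holds for every policy, whether or not it reaches the goal. One application of the identity gives uniqueness and a second gives existence. The optimal policy is produced by the argument. We also obtain a geometric rate for the INFO-RL algorithm, and extend the proof to rewards of either sign.

## 1 Introduction

Planning in a Markov decision process (MDP) rests on Bellman's equation, which replaces a search over policies by a condition on one step. With discounting, the equation has exactly one solution because the Bellman mapping is a contraction. When costs accumulate undiscounted until a goal is reached, this argument fails, since some policies may never reach the goal.

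Rubin, Shamir and Tishby [10] met this difficulty when they added the *control information* of a policy to its cost. Their main result (Theorem 1 there) identifies the optimal free-energy as the unique solution of the resulting Bellman equation. Following [1], they separate *proper* policies from *improper* ones. They analyze the evaluation of a proper policy, give a test for properness, compare two fixed points, and finally verify the equation under the further assumption that an optimal proper policy exists. There is a continuum of stochastic policies, so this assumption needs an argument of its own.

Here we show that the separation is unnecessary. After fixing the model in Section 2, we state the theorem and the identity behind it in Section 3, and draw the consequences for the INFO-RL algorithm. Section 4 gives a small example, and Section 5 removes the sign restriction on the rewards. The complete proof of the theorem is the short appendix, which depends only on Section 2.

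The ingredients have a history. The identity is the one behind potential-based reward shaping [9] and the performance difference lemma [7]. The idea of discarding its remainder at those states where a policy has finite cost is closest to an argument of Yu and Bertsekas, presented in [2, Proposition 4.2]. Our existence step follows the pattern of Tarski's fixed point argument [14], with the usual greedy improvement step (see [6, Theorem 2] and [10, Proposition 7]). Other routes to results of this kind go through general shortest path theory [4] or the theory of nonnegative costs [13, 2, 3], and we compare them with ours in Section 6. Related soft recursions are studied in [8, 12]. None of these results is assumed below.

## 2 Preliminaries

We recall the model of [10] and put it in vector form.

Inequalities, absolute values, limits and infima of vectors are taken state by state. We write $\|F\|=\max_s|F(s)|$, and $\mathbf 1$ for the vector of ones. Logarithms are natural, and $0\log 0=0\cdot\infty=0$.

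### *2.1 The shortest path model*

There are $n$ states $\mathcal S=\{1,\dots,n\}$, a finite action set $\mathcal A$, and an additional absorbing goal state at which nothing is paid. Action $a$ at $s\in\mathcal S$ earns the reward $R(s,a)$ and leads to $s'$ with probability $P_{s,a}(s')$. A *policy* $\pi$ assigns a distribution $\pi_s$ over actions to each $s\in\mathcal S$. It is *proper* if, for some $m$ and $\varepsilon>0$, it reaches the goal within $m$ steps with probability at least $\varepsilon$ from every state.

Except in Section 5 we make the following assumption. Both parts are made in [10], in Section 2.1 and the appendix respectively.

**Assumption.** *The rewards $R(s,a)$, $s\in\mathcal S$, are negative, and some policy is proper.*

### *2.2 Free-energy*

Fix a tradeoff parameter $\beta>0$ and a default policy $\rho$ giving positive probability to every available action (in [10] it is uniform). For $s,s'\in\mathcal S$ put

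$$
g_\pi(s)=\sum_a\pi_s(a)\left[\log\frac{\pi_s(a)}{\rho_s(a)}-\beta R(s,a)\right],
\qquad
P_\pi(s,s')=\sum_a\pi_s(a)P_{s,a}(s').
$$

The matrix $P_\pi$ is nonnegative, with row sums at most one. Relative entropy is nonnegative, so

$$
g_\pi\ge c\mathbf 1,\qquad\text{where } c=\beta\min_{s,a}|R(s,a)|>0. \tag{1}
$$

The expected payment at time $t$ is $P_\pi^tg_\pi$. The free-energy of $\pi$, which is its control information minus $\beta$ times its value, and the optimal free-energy are therefore

$$
F_\pi=\sum_{t\ge0}P_\pi^tg_\pi\in[c,\infty]^n,\qquad F^*=\inf_\pi F_\pi. \tag{2}
$$

A proper policy has $P_\pi^m\mathbf 1\le(1-\varepsilon)\mathbf 1$, so its series converges geometrically. Hence $F^*\in\mathbb R^n$. Properness plays no other part in the proof of Theorem 1.

For $F\in\mathbb R^n$ define

$$
T_\pi F=g_\pi+P_\pi F,\qquad \mathcal BF=\min_\pi T_\pi F.
$$

This $\mathcal B$ is the mapping in Eq. (6) of [10]. The entry $[T_\pi F](s)$ is a continuous function of $\pi_s$ alone, and $\pi_s$ ranges over a simplex. Choosing a minimizer at each state gives a policy $\mu$ with $T_\mu F=\mathcal BF$, which we call *greedy* for $F$.

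## 3 The Bellman equation

We first state the theorem, and then use it to find the optimal policy and to bound the error of the iteration that computes it.

### *3.1 Existence and uniqueness*

**Theorem 1.** *A vector $F\in\mathbb R^n$ satisfies $F=\mathcal BF$ if and only if $F=F^*$. Moreover, a policy $\pi^*$ that is greedy for $F^*$ has $F_{\pi^*}=F^*$.*

The first sentence is Theorem 1 of [10]. The second supplies the optimal policy whose existence is assumed there.

The proof, in the appendix, rests on the identity

$$
F_\pi=F+\sum_{t\ge0}P_\pi^t\,(T_\pi F-F). \tag{3}
$$

It says that any guess $F$ is corrected to the true free-energy of $\pi$ by adding the one-step errors met along the way. By Eq. (1), this holds for *all* policies, even where $F_\pi$ is infinite. We may therefore apply it to a greedy policy without first asking whether that policy reaches the goal.

### *3.2 The optimal policy and its computation*

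Greedy policies have the Gibbs form found in [10]. Theorem 1 does not need this fact, but Section 5 does, so we include its standard proof.

**Lemma.** *Let $F\in\mathbb R^n$, and set*

$$
Q(s,a)=-\beta R(s,a)+\sum_{s'\in\mathcal S}P_{s,a}(s')F(s'),\qquad Z(s)=\sum_a\rho_s(a)e^{-Q(s,a)}.
$$

*Then $[\mathcal BF](s)=-\log Z(s)$, and the only greedy policy for $F$ is $\mu_s(a)=\rho_s(a)e^{-Q(s,a)}/Z(s)$.*

*Proof.* Substitution gives $[T_\pi F](s)=\mathrm D_{\mathrm{KL}}[\pi_s\|\mu_s]-\log Z(s)$. The divergence is nonnegative and vanishes only at $\pi_s=\mu_s$. ∎

The INFO-RL algorithm of [10] sweeps through the states repeatedly, replacing $F(s)$ by $-\log Z(s)$. Its convergence from any starting point follows from Theorem 1. The argument adapts a familiar one for monotone concave mappings [5].

**Proposition.** *Given $F_0\in\mathbb R^n$, let $w=F^*+\|F_0\|\mathbf 1$ and $\gamma=1-c/\|w\|\in[0,1)$. If $F_k$ is either $\mathcal B^kF_0$ or the result of $k$ in-place sweeps from $F_0$, then*

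$$
|F_k-F^*|\le\gamma^kw.
$$

*Proof.* The case $k=0$ is the triangle inequality. By Theorem 1, $d_\pi=T_\pi F^*-F^*$ is nonnegative and vanishes for $\pi=\pi^*$. By Eq. (1),

$$
P_\pi w\le w+d_\pi-g_\pi\le\gamma w+d_\pi.
$$

Suppose $|F-F^*|\le\theta w$ with $0\le\theta\le1$. Since $T_\pi F-F^*=d_\pi+P_\pi(F-F^*)$, we have

$$
(1-\theta)d_\pi-\theta\gamma w\;\le\;T_\pi F-F^*\;\le\;(1+\theta)d_\pi+\theta\gamma w.
$$

Using the left inequality for all $\pi$ and the right one for $\pi^*$ gives $|\mathcal BF-F^*|\le\theta\gamma w$. An in-place update at $s$ thus improves the bound at $s$ to $\theta\gamma w(s)$ and preserves $|F-F^*|\le\theta w$, so a full sweep also gains the factor $\gamma$. Induction on $k$ completes the proof. ∎

## 4 One-state example

Take a single state with two actions, 'stay' and 'exit', each with reward $-1$, and let $\rho$ be uniform. The Lemma gives

$$
\mathcal BF=\beta-\log\frac{1+e^{-F}}2,
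$$

whose fixed point is $F^*=\log(2e^\beta-1)$. The slope of $\mathcal B$ tends to one as $F\to-\infty$, so even here $\mathcal B$ is not a contraction of $\mathbb R$.

The policy that always stays has $T_\pi F=F+\beta+\log2$. This mapping has no fixed point, so a proof that evaluates policies as fixed points must treat it separately. Eq. (3) needs no exception: each term of the series equals $\beta+\log2$, and both sides are infinite.

## 5 Robustness to the sign of the rewards

Negative rewards are part of the model in [10], but the appendix there works from assumptions on policies and does not use the sign. Our proof covers that reading as well. The one additional fact is that a policy of full support is proper whenever some policy is (cf. [6, Theorem 3] and [12, Lemma 1]).

**Theorem 2.** *Let the rewards be arbitrary real numbers, suppose that some policy is proper, and let $\hat F$ be the infimum of $F_\pi$ over proper policies. If $\hat F$ is finite, it is the unique solution of $F=\mathcal BF$ in $\mathbb R^n$. Otherwise there is no solution.*

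*Proof.* For proper $\pi$ the powers $P_\pi^k$ tend to zero geometrically. Hence $F_\pi$ is finite, and Eq. (3) follows from the telescoping sum (4) in the appendix.

By the Lemma, a greedy policy gives every action positive probability. Any finite trajectory that is possible under a proper policy is thus possible under the greedy one. As $\mathcal S$ is finite, greedy policies are proper.

The two steps of the appendix now apply word for word, with $\pi$ ranging over proper policies and $\hat F$ in place of $F^*$. The first shows that any solution equals $\hat F$. The second shows that $\hat F$ is a solution when it is finite. ∎

If an optimal proper policy exists, as supposed in [10], then $F^*=\hat F$ is finite and Theorem 2 applies. No hypothesis on the cost of improper policies is required.

## 6 Discussion

The proof of Theorem 1 consists of one identity and two applications of it. Compared with [10], it needs no fixed point theory for individual policies, no test for properness and no comparison of two solutions. It also assumes neither that improper policies have infinite free-energy nor that an optimal policy exists.

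The other routes known to us were built for wider classes of problems, and they take more work to reach this theorem. Bertsekas and Tsitsiklis [4] obtain a solution as a limit of policy iteration, with a compactness argument to show that the limiting policy is proper. The nonnegative-cost treatments [2, Section 4] and [3] quote existence from Strauch's theory [13] and prove uniqueness within classes of nonnegative functions, whereas Theorem 1 concerns all of $\mathbb R^n$. The order-theoretic results of [11] require each $T_\pi$ to have a fixed point in the value space, which fails for $\mathbb R^n$ in the example of Section 4.

We claim no novelty for the telescoping sum itself. The saving comes from proving it for all policies and all real vectors at once, and then applying it directly to the infimum $F^*$. The only limit taken is that of the series defining $F_\pi$.

# Appendix

## *Proof of Theorem 1*

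We first establish the identity.

**Proposition 3.** *Eq. (3) holds in $(-\infty,\infty]^n$ for every policy $\pi$ and every $F\in\mathbb R^n$.*

*Proof.* Since $T_\pi F-F=g_\pi+P_\pi F-F$, the partial sums telescope:

$$
F+\sum_{t<k}P_\pi^t(T_\pi F-F)=\sum_{t<k}P_\pi^tg_\pi+P_\pi^kF. \tag{4}
$$

We claim that at each state $s$ the right side tends to $F_\pi(s)$. If $F_\pi(s)=\infty$, this holds because $|P_\pi^kF|\le\|F\|\mathbf 1$. If $F_\pi(s)<\infty$, the terms $[P_\pi^kg_\pi](s)$ of its series tend to zero. Then so does $[P_\pi^kF](s)$, because $|F|\le(\|F\|/c)\,g_\pi$ by Eq. (1). ∎

*Step 1: every solution equals $F^*$.* Let $F=\mathcal BF$, and let $\mu$ be greedy for $F$. Then $T_\pi F-F\ge0$ for every $\pi$, with equality for $\pi=\mu$. By Eq. (3),

$$
F_\pi\ge F=F_\mu\qquad\text{for every }\pi.
$$

Hence $F=F^*$, and $\mu$ attains the infimum.

*Step 2: $F^*$ is a solution.* Splitting off the first term of the series in Eq. (2) gives, for every $\pi$,

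$$
F_\pi=g_\pi+P_\pi F_\pi\ge g_\pi+P_\pi F^*\ge\mathcal BF^*.
$$

Taking the infimum over $\pi$ shows that $d=\mathcal BF^*-F^*\le0$. Let $\mu$ be greedy for $F^*$. By Eq. (3),

$$
0\le F_\mu-F^*=d+P_\mu d+P_\mu^2d+\cdots\le d\le0.
$$

Hence $d=0$, that is, $F^*=\mathcal BF^*$.

The two steps prove Theorem 1. ∎
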